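# Fast Rates for Regularized Objectives by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sridharan, Shalev-Shwartz and Srebro studied objectives that are strongly convex in expectation and whose random part is a Lipschitz function of a bounded linear functional. They showed that, with high probability and uniformly over the domain, empirical and expected suboptimality agree up to a factor $1+a$ and an additive term of order $1/n$. We prove this by one induction on the number of samples, followed by Markov's inequality. The proof uses no peeling or reweighting, and invokes no concentration, symmetrization or contraction theorem. It gives both directions of the comparison with explicit constants in separable Hilbert spaces, and extends to separable Banach spaces. For large $a$, one direction requires either a positive part or an extra factor $a$. We prove both forms and show that such a correction is necessary.

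## 1 Introduction

Let $\theta_1,\dots,\theta_n$ be independent copies of a random parameter $\theta$. Given a function $f(w;\theta)$ on a convex set $W$, the expected and empirical objectives are

$$F(w)=\mathbb E f(w;\theta),\qquad \hat F(w)=\frac1n\sum_{i=1}^n f(w;\theta_i). \tag{1}$$

Let $w^*$ minimize $F$ over $W$. Our subject is the relation between the expected and empirical regrets

$$\Delta(w)=F(w)-F(w^*),\qquad \hat\Delta(w)=\hat F(w)-\hat F(w^*). \tag{2}$$

Suppose that $F$ is strongly convex, and that the random part of $f$ is Lipschitz in $\langle w,\Phi(\theta)\rangle$ for a bounded feature map $\Phi$. The main theorem of Sridharan, Shalev-Shwartz and Srebro (2008) then bounds each regret in terms of the other, with an additive error of order $1/n$, simultaneously for all $w$. We follow the two-sided formulation in the manuscript version of their paper.

Their proof rescales each loss according to its expected regret, bounds the range of the rescaled class, and applies a concentration inequality for suprema. To estimate the resulting Rademacher complexity, it cuts the class into infinitely many shells and applies a complexity bound for Lipschitz losses of linear predictors to each. It then solves for a critical radius and undoes the rescaling.

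We instead subtract a quadratic penalty from $\hat\Delta-\Delta$ and bound one exponential moment of the supremum. A single sample can be replaced by a linear term with a random sign (Lemma 2). A linear term minus a quadratic is maximized by completing the square, so the samples can be removed one at a time (Lemma 3). The only outside facts needed are the Jensen, Markov and Cauchy–Schwarz inequalities, and $\cosh s\le e^{s^2/2}$.

## 2 Concentration of the Regret

Until Section 2.2, $W$ is a convex subset of a real separable Hilbert space $\mathcal H$. All functions of $\theta$ are measurable, and $F$ is finite on $W$. Separability serves only to make suprema measurable. The theorem rests on two conditions, with constants $L,B,\lambda>0$.

**Condition 1.** We can write $f(w;\theta)=h(w,\theta)+N(w)$, and there is a map $\Phi$ with $\|\Phi(\theta)\|\le B$ such that, for all $\theta$ and all $w_1,w_2\in W$,

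$$|h(w_1,\theta)-h(w_2,\theta)|\le L\,|\langle w_1-w_2,\Phi(\theta)\rangle| .$$

**Condition 2.** $F$ is $\lambda$-strongly convex: for all $w_1,w_2\in W$,

$$F\Big(\frac{w_1+w_2}2\Big)+\frac\lambda8\|w_1-w_2\|^2\le\frac{F(w_1)+F(w_2)}2 .$$

As in the original proof, Condition 2 enters only through its standard consequence

$$\Delta(w)\ge\frac\lambda2\|w-w^*\|^2 . \tag{3}$$

To see (3), let $c=\inf_{w\ne w^*}\Delta(w)/\|w-w^*\|^2\ge0$. Condition 2 at the pair $w,w^*$ gives $\Delta(w)\ge(\frac c2+\frac\lambda4)\|w-w^*\|^2$, and hence $c\ge\lambda/2$.

Write $[s]_+=\max(s,0)$.

**Theorem 1.** *Assume Condition 1, and either Condition 2 or just (3). Fix $a>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in W$ satisfies*

$$\Delta(w)\le(1+a)\,[\hat\Delta(w)]_+ +\frac{32\,(1+\frac1a)\,L^2B^2\log(4/\delta)}{\lambda n} \tag{4}$$

*and*

$$\hat\Delta(w)\le(1+a)\,\Delta(w)+\frac{32\,(1+\frac1a)\,L^2B^2\log(4/\delta)}{\lambda n}. \tag{5}$$

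*On the same event, (4) holds with $\hat\Delta(w)$ in place of $[\hat\Delta(w)]_+$ if its last term is multiplied by $\max(1,a)$. In particular, the positive part is not needed for $a\le1$.*

This statement differs from the manuscript's in two ways. First, the manuscript also assumes that $N$ is $k$-Lipschitz, and its proof uses the Lipschitz bound $LB+k$ for $f$. We need no such assumption, and obtain $LB$ instead.

Second, the manuscript states (4) for all $a>0$ without the positive part. If the implied constant is independent of $a$, that statement is false. Take $W=[-1,1]$ and $f(w;\theta)=w^2/2-\theta w$ with $\theta$ a uniform sign, so that $L=B=\lambda=1$ and $w^*=0$. At the sample mean $w=\bar\theta$,

$$\Delta(w)-(1+a)\hat\Delta(w)=(1+a/2)\,\bar\theta^{\,2}.$$

For large $n$, the central limit theorem gives $\bar\theta^{\,2}\ge1/n$ with probability above $1/4$. Without the positive part, the additive term must therefore grow linearly in $a$, as it does in Theorem 1. The remedy is not ours: to our recollection, the proceedings version of the paper includes the positive part.

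### 2.1 Proof of Theorem 1

We bound the exponential moment of a penalized supremum, an approach taken by Lecué and Rigollet (2014) for aggregation. We begin by scaling away the constants.

Fix $b>0$, a sign $\sigma\in\{-1,1\}$, and a countable dense set $W_0\subseteq W$ containing $w^*$. Let $T=b(W_0-w^*)$. For $v=b(w-w^*)\in T$, put

$$g(v,\theta)=\frac{\sigma b}{LB}\big(h(w,\theta)-h(w^*,\theta)\big),\qquad X(v,\theta)=\frac{g(v,\theta)-\mathbb E g(v,\cdot)}2 .$$

Let $\phi=\Phi(\theta)/B$. By Condition 1,

$$\|\phi\|\le1,\qquad |g(v,\theta)|\le|\langle v,\phi\rangle|,\qquad |g(v,\theta)-g(v',\theta)|\le|\langle v-v',\phi\rangle| . \tag{6}$$

All suprema in this subsection are over $v\in T$. The first lemma replaces one sample by a linear term.

**Lemma 2.** *For every function $A:T\to\mathbb R$,*

$$\mathbb E\sup_v e^{A(v)+X(v,\theta)}\le\frac12\,\mathbb E\Big[\sup_v e^{A(v)+\langle v,\phi\rangle}+\sup_v e^{A(v)-\langle v,\phi\rangle}\Big].$$

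*Proof.* Since $A+X=\frac12(A+g)+\frac12\mathbb E(A-g)$, Jensen's inequality gives $e^{A+X}\le\frac12e^{A+g}+\frac12\mathbb E e^{A-g}$. Taking the supremum and then the expectation,

$$\mathbb E\sup_v e^{A(v)+X(v,\theta)}\le\frac12\,\mathbb E\Big[\sup_v e^{A(v)+g(v,\theta)}+\sup_v e^{A(v)-g(v,\theta)}\Big].$$

Fix $\theta$. Let $P_\pm=\sup_v e^{A(v)\pm\langle v,\phi\rangle}$ and $M=\max(P_+,P_-)$. For $v,v'\in T$ put

$$p=e^{A(v)+g(v,\theta)},\qquad q=e^{A(v')-g(v',\theta)} .$$

It suffices to show that $p+q\le P_++P_-$, and we may assume $M<\infty$. The second inequality in (6) gives $p,q\le M$. The third gives

$$pq\le e^{A(v)+A(v')+|\langle v-v',\phi\rangle|}\le P_+P_- .$$

Expanding $(M-p)(M-q)\ge0$, we conclude that

$$p+q\le M+\frac{pq}M\le M+\frac{P_+P_-}M=P_++P_- . \qquad\square$$

To apply the lemma repeatedly, we carry an arbitrary linear term through the induction. For $u\in\mathcal H$, define

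$$V_k(u)=\mathbb E\sup_v\exp\Big(\langle v,u\rangle-n\|v\|^2+\sum_{i=1}^kX(v,\theta_i)\Big).$$

**Lemma 3.** *For $0\le k\le n$ and every $u\in\mathcal H$,*

$$V_k(u)\le\exp\Big(\frac{\|u\|^2+k}{2(2n-k)}\Big).$$

*In particular, $V_n(0)\le\sqrt e$.*

*Proof.* The case $k=0$ is the inequality $\langle v,u\rangle-n\|v\|^2\le\|u\|^2/(4n)$.

Assume the claim for some $k<n$, and put $t=1/(2n-k)$. Apply Lemma 2 to $\theta_{k+1}$ with $\theta_1,\dots,\theta_k$ held fixed, and then average over $\theta_1,\dots,\theta_k$. By independence, this gives the first line of

$$\begin{aligned}
V_{k+1}(u)&\le\tfrac12\,\mathbb E\big[V_k(u+\phi)+V_k(u-\phi)\big]\\
&\le e^{t(\|u\|^2+k+1)/2}\;\mathbb E\cosh\big(t\langle u,\phi\rangle\big)\\
&\le e^{(t+t^2)(\|u\|^2+k+1)/2}.
\end{aligned}$$

The second line uses the induction hypothesis and $\|u\pm\phi\|^2\le\|u\|^2\pm2\langle u,\phi\rangle+1$. The third uses $\cosh s\le e^{s^2/2}$ and $|\langle u,\phi\rangle|\le\|u\|$. Finally, $t+t^2\le t/(1-t)=1/(2n-k-1)$. $\square$

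*Proof of Theorem 1.* By Lemma 3 and Markov's inequality, outside an event of probability at most $\sqrt e\,\delta/4<\delta/2$,

$$\sum_{i=1}^nX(v,\theta_i)\le n\|v\|^2+\log(4/\delta)\qquad\text{for all }v\in T .$$

Since $N$ cancels in $\hat\Delta-\Delta$, the left side equals $\frac{\sigma bn}{2LB}\big(\hat\Delta(w)-\Delta(w)\big)$. Using both signs $\sigma$, we obtain, with probability at least $1-\delta$,

$$|\hat\Delta(w)-\Delta(w)|\le2LBb\,\|w-w^*\|^2+\frac{2LB\log(4/\delta)}{bn} \tag{7}$$

for all $w\in W_0$. Both sides are continuous in $w$, so (7) holds on all of $W$.

Now set

$$\rho=\frac{\min(a,1)}2,\qquad b=\frac{\rho\lambda}{4LB},\qquad \varepsilon=\frac{8L^2B^2\log(4/\delta)}{\lambda n}.$$

Then (7) and (3) give

$$|\hat\Delta-\Delta|\le\rho\,\Delta+\varepsilon/\rho\qquad\text{on }W. \tag{8}$$

Note that $2\rho\le a$ and $2+1/\rho\le4(1+1/a)$. Inequality (5) follows at once.

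In the other direction, (8) says $(1-\rho)\Delta\le\hat\Delta+\varepsilon/\rho$. Multiply by $1+2\rho$. Since $\Delta\ge0$ and $(1+2\rho)(1-\rho)\ge1$,

$$\Delta\le(1+2\rho)\hat\Delta+(2+1/\rho)\,\varepsilon . \tag{9}$$

This proves (4). If $a\le1$, then $1+2\rho=1+a$, so no positive part is needed. If $a>1$, multiplying (9) by $(1+a)/2\ge1$ gives $\Delta\le(1+a)\hat\Delta+2(1+a)\varepsilon$, which implies the last assertion. $\square$

### 2.2 Other Norms

The proceedings version of Sridharan et al. (2008) allows strong convexity with respect to an arbitrary norm. The same induction covers this case when the regret itself serves as the penalty. The one additional ingredient is the duality between strong convexity and smoothness, used for Rademacher averages by Kakade, Sridharan and Tewari (2008). We include its proof.

**Theorem 4.** *Let $W$ be a convex subset of a real separable Banach space, and let $\Phi$ take values in the dual space, with $\|\Phi(\theta)\|_*\le B$. Under Conditions 1 and 2, all conclusions of Theorem 1 hold with the same constants.*

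*Proof.* On $K=b(W-w^*)$ define $Q(v)=\frac{2b^2}\lambda\Delta(w^*+v/b)$. This function is $2$-strongly convex, with $Q(0)=0$ and, by (3), $Q(v)\ge\|v\|^2$. For $u$ in the dual space, let

$$\psi(u)=4n\sup_{v\in K}\big(\langle v,u\rangle-nQ(v)\big)<\infty .$$

Fix $u$. The function $D(v)=\frac{\psi(u)}{4n}-\langle v,u\rangle+nQ(v)$ is $2n$-strongly convex on $K$ and has infimum $0$. A minimizing sequence $(v_j)$ is therefore Cauchy. Call its limit $z$, and let $c=\inf_{v\ne z}D(v)/\|v-z\|^2$. Strong convexity gives

$$D(v)+D(v_j)\ge2c\,\Big\|\frac{v+v_j}2-z\Big\|^2+\frac n2\|v-v_j\|^2 .$$

Letting $j\to\infty$ shows $c\ge c/2+n/2$. Hence $D(v)\ge n\|v-z\|^2$, that is,

$$\langle v,u\rangle-nQ(v)\le\frac{\psi(u)}{4n}-n\|v-z\|^2\qquad\text{for all }v\in K. \tag{10}$$

Taking $v=0$ in (10) gives the first inequality below. Adding $\pm\langle v,\phi\rangle$ to both sides of (10) and maximizing over $v$ gives the second:

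$$\|2nz\|^2\le\psi(u),\qquad \psi(u\pm\phi)\le\psi(u)\pm2\langle2nz,\phi\rangle+1\quad\text{if }\|\phi\|_*\le1. \tag{11}$$

Lemma 2 did not use the norm. In the definition of $V_k$, replace $\|v\|^2$ by $Q(v)$, and in Lemma 3 replace $\|u\|^2$ by $\psi(u)$. The base case holds by the definition of $\psi$. By (11), the induction step is unchanged, with $\langle2nz,\phi\rangle$ in place of $\langle u,\phi\rangle$.

Markov's inequality now yields (7) on $W_0$, with $\frac2\lambda\Delta(w)$ in place of $\|w-w^*\|^2$. For our choice of $b$, this is (8). Choose $W_0$ so that $\{(w,\Delta(w)):w\in W_0\}$ is dense in the graph of $\Delta$, which is a separable metric space. Since $\hat\Delta-\Delta$ is continuous, (8) extends to $W$, and the proof ends as before. $\square$

## 3 The SVM Objective and an Oracle Inequality

We check that the applications in the original paper follow. Let $\theta=(x,y)$, with $x\in\mathcal H$ and $\|x\|\le B$, and let

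$$f(w;x,y)=\ell(\langle w,x\rangle,y)+\frac\lambda2\|w\|^2 .$$

Assume that $\ell$ is convex and $L$-Lipschitz in its first argument, and that $\mathbb E|\ell(0,y)|<\infty$. The hinge loss with labels $\pm1$ qualifies with $L=1$. Conditions 1 and 2 hold on $W=\mathcal H$, and $F$ has a minimizer because it is continuous and strongly convex.

**Corollary 5.** *In this setting, with probability at least $1-\delta$, every $\tilde w$ with $\hat F(\tilde w)\le\inf\hat F+\epsilon_{\rm opt}$ satisfies*

$$F(\tilde w)-F(w^*)\le2\epsilon_{\rm opt}+\frac{64L^2B^2\log(4/\delta)}{\lambda n}.$$

*Proof.* Take $a=1$ in (4) and use $[\hat\Delta(\tilde w)]_+\le\epsilon_{\rm opt}$. $\square$

Let $\mathcal L(w)=\mathbb E\,\ell(\langle w,x\rangle,y)$, and fix a reference predictor $w_o\ne0$. We have $\mathcal L(\tilde w)\le F(\tilde w)$ and $F(w^*)\le\mathcal L(w_o)+\frac\lambda2\|w_o\|^2$. With $\lambda=\frac{8LB}{\|w_o\|}\sqrt{2\log(4/\delta)/n}$, the corollary therefore gives, with probability at least $1-\delta$,

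$$\mathcal L(\tilde w)\le\mathcal L(w_o)+2\epsilon_{\rm opt}+8LB\|w_o\|\sqrt{\frac{2\log(4/\delta)}n}.$$

## 4 Comparison with Earlier Proofs

Other routes to a $1/n$ rate are known for the empirical minimizer. For convex losses, Bach (2024, Chapter 4) uses convexity to localize the minimizer without peeling. Stability arguments dispense with linear structure altogether (Klochkov and Zhivotovskiy, 2021; Nguyen-Cung and Nguyen, 2026). These arguments do not give the two-sided comparison (4)–(5) at every $w$.

The closest work in method concerns penalized, or offset, processes in other problems. Lecué and Rigollet (2014) apply symmetrization and contraction inside an exponential moment. Liang, Rakhlin and Sridharan (2015) use a negative quadratic in place of localization, and complete the square for linear classes; see also Vijaykumar (2021) and Zhang (2023, Chapter 6). Kanade, Rebeschini and Vaškevičius (2022) control the exponential moment by an exponential Efron–Stein inequality. Puchkin and Zhivotovskiy (2023) do so by peeling, chaining and Talagrand's inequality.

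One could assemble a proof of Theorem 1 along these lines from three results: symmetrization, the contraction theorem for convex increasing functions (Ledoux and Talagrand, 1991, Theorem 4.12), and an exponential bound for sums of random vectors (Pinelis, 1994). Section 2.1 does the work of all three directly.

As a statement, Lemma 2 is the one-sample case of the first two results, and is not new. Its proof needs no ghost sample, and the inequality $(M-p)(M-q)\ge0$, an instance of weak majorization, replaces the case analysis of Ledoux and Talagrand. The free vector $u$ in Lemma 3 then lets the induction that removes the samples also supply the third result. Inductions on a potential of this kind are familiar from martingale inequalities and online learning (Rakhlin, Shamir and Sridharan, 2012). Our contribution is this short, self-contained route to the theorem.
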